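# Exact rates in the central limit theorems for stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the distance between a standardized stick-breaking prior and its Gaussian approximation. The results cover every law of iid stick-breaking weights, every homogeneous normalized random measure with independent increments, and the Pitman–Yor process. They are nonasymptotic and require no moment condition. The error in the central limit theorem has the order of a truncated third moment of the weights, with a matching lower bound for sets whose base measure is not 1/2. On the real line, the Wasserstein distance to the Brownian bridge in the uniform norm has the order of the root of one scalar equation. Moreover, a single Lindeberg condition is necessary and sufficient for the central limit theorem, and for the functional central limit theorem in every dimension. The proofs rest on a comparison of the weights with a Poisson point process.

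## 1. Introduction

Sethuraman (1994) represented the Dirichlet process of Ferguson (1973) by breaking a stick in iid Beta$(1,a)$ proportions. Other choices of the proportions give many of the priors now used in Bayesian nonparametrics. As the concentration parameter $a$ grows, these priors approach their base measure $H$. One then asks when their fluctuations are Gaussian and how accurate the approximation is.

Functional central limit theorems were proved by Al Labadi and Zarepour (2013) for the normalized inverse Gaussian process and by Al Labadi and Abdelrazeq (2016) for the Dirichlet process. Hu and Zhang (2020, Theorem 4.4) allowed general iid proportions $v_i$. With $m_p=\mathbb E v_1^p$, they assumed that, as $a\to\infty$,

$$
\frac{m_{n+1}}{m_n}\to0\ \text{ for all }n,\qquad
\frac{m_1^{p/2-k}\,m_{p_1}\cdots m_{p_k}}{m_2^{p/2}}\to0\ \text{ whenever }p_j\ge2,\ p=\sum_jp_j>2k. \tag{1.1}
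$$

Under (1.1) they obtained the central limit theorem and its functional version on $D(\mathbb R^d)$. Their Theorem 4.15 treats four further priors. Zhang, Feng and Hu (2024) considered normalized random measures with Lévy measure $a\Pi_0$, where $\Pi_0$ is fixed. They proved both limit theorems when $\Pi_0$ has a second moment, and a Berry–Esseen bound $O(a^{-1/2})$ when it has a third. For the Dirichlet posterior, functional rates are due to Lo (1987) and to Ray and van der Vaart (2021), the latter reaching $n^{-1/2}\log n$. Qualitative theorems for general random weights are available in Kallenberg (1973), in terms of the joint law of all the weights, and in Varron (2016).

We give matching upper and lower bounds for each individual prior. For instance, let the $v_i$ be iid with any law on $[0,1]$ other than $\delta_0$, and put $\sigma^2=m_2/(2m_1)$. Let $\rho\in(0,1)$ solve

$$
\mathbb E\Big[v_1^2\,\rho^{-2\min\{1,\ v_1/(\sigma\rho)\}}\Big]=2m_2. \tag{1.2}
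$$

Then the best coupling of the standardized distribution function with a Brownian bridge has root mean square uniform error between $c\rho$ and $C\rho$, for absolute constants $c,C>0$. The results for the individual families are as follows.

1. **Iid proportions.** The infinitely many conditions (1.1) are replaced by one Lindeberg condition, which is also necessary. We obtain the exact order of the error in both limit theorems. We know of no earlier rate for this family as a whole.
2. **Normalized random measures.** The Lévy measure is arbitrary and may depend on $a$ in any way. The constants in the upper and lower bounds do not depend on it.
3. **The five named priors of Hu and Zhang.** The exact orders are $a^{-1/2}$ in the central limit theorem and $a^{-1/2}\log a$ in the functional one.

Several ingredients are classical. Embedding iid stick-breaking in a Poisson process is familiar from Gnedin and Pitman (2005). Reverse Berry–Esseen inequalities for independent summands are due to Hall and Barbour (1984). Our functional upper bound uses truncation and Sakhanenko's (1984) form of the Komlós–Major–Tusnády theorem. The lower bound combines the short increments of Erdős and Rényi (1970) with the iteration of Hoffmann-Jørgensen (1974).

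Related upper bounds were obtained by Sakhanenko (2011) for random walks and by Fomichov, González Cázares and Ivanovs (2021) for Lévy processes. Waudby-Smith, Larsson and Ramdas (2025) characterize the families of step laws over which the classical almost sure rates hold uniformly. Here we need a two-sided estimate for each single Lévy measure, and we prove it in Proposition 3.5.

Section 2 introduces the priors and the two rates. Section 3 states the Poisson approximations, and Section 4 contains the main theorems and their applications. The longer proofs are in the appendix.

## 2. Preliminary Notations

### 2.1. Definitions

Let $H$ be a nonatomic probability measure on a Polish space $\mathbb X$. We study random probability measures

$$
P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i\ge0,\quad\sum_iw_i=1,
$$

where the $\theta_i$ are iid with law $H$ and independent of $w=(w_i)$. The order of the weights does not affect the law of $P$.

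**Definition 2.1.**

(i) $P\sim{\rm DPG}(g,H)$ if $w_i=v_i\prod_{j<i}(1-v_j)$, where the $v_i$ are iid with law $g\ne\delta_0$ on $[0,1]$.

(ii) Let $\Pi$ be an infinite measure on $(0,\infty)$ with $\int(1\wedge x)\,\Pi(dx)<\infty$. Then $P\sim{\rm NRMI}(\Pi,H)$ if $w_i=x_i/\sum_jx_j$, where $(x_i)$ is a Poisson process with intensity $\Pi$.

(iii) For $0<b<1$, $P\sim{\rm PDP}(a,b,H)$, the Pitman–Yor process, if $w$ is built as in (i) from independent $v_i\sim{\rm Beta}(1-b,a+ib)$.

The Dirichlet, normalized inverse Gaussian, normalized generalized gamma and generalized Dirichlet processes are of the form ${\rm NRMI}(a\Pi_0,H)$. The densities of $\Pi_0$ are constant multiples of $x^{-1}e^{-x}$, $x^{-3/2}e^{-x/2}$, $x^{-1-b}e^{-x}$ and $x^{-1}\sum_{j=1}^re^{-jx}$, respectively.

For a random sequence $x$, write $\|x\|^2=\mathbb E\sum_ix_i^2$. Set $s=\|w\|\in(0,1]$.

**Definition 2.2.** Let $K\ge1$. We call $P$ *$K$-Poissonian* if its weights, in some order, can be coupled with a nonnegative sequence $z$ whose positive terms form a Poisson point process, in such a way that

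$$
\mathbb E\sum_iz_i=1,\qquad \sigma:=\|z\|<\infty,\qquad \|w-z\|\le Ks\sigma .
$$

Section 3 shows that all three families have this property.

### 2.2. Notations

Since ${\rm Var}\,P(A)=s^2H(A)(1-H(A))$, we use the same standardizations as Hu and Zhang:

$$
Q=\frac{P-H}{s},\qquad D(A)=\frac{Q(A)}{\sqrt{H(A)(1-H(A))}} .
$$

Let $B_H^o$ be the centered Gaussian process with covariance $H(A\cap A')-H(A)H(A')$, and let $B^o$ be the standard Brownian bridge. Let $d_A$ be the Kolmogorov distance between the law of $D(A)$ and $N(0,1)$. For càdlàg processes put

$$
\|X\|_*=\big(\mathbb E\sup_t|X(t)|^2\big)^{1/2},\qquad \mathcal W(X,X')=\inf\|X-X'\|_*,
$$

where the infimum is over all couplings. When $\mathbb X=\mathbb R$, we write $\mathcal W(P)$ for the distance between $t\mapsto Q((-\infty,t])$ and $t\mapsto B^o_H((-\infty,t])$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

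For a positive random variable $J$, define $L(J)$ and $\rho(J)\in(0,1)$ by

$$
L(J)=\mathbb E(1\wedge J),\qquad F_J(\rho(J))=2,\quad\text{where }F_J(r)=\mathbb E\,r^{-2\min\{1,J/r\}} .
$$

The function $F_J$ is continuous and decreases strictly from $\infty$ to $1$ on $(0,1]$, so $\rho(J)$ is well defined.

A nonnegative random sequence $x$ with $\|x\|=1$ determines a positive random variable $J_x$ through

$$
\mathbb E\varphi(J_x)=\mathbb E\sum_ix_i^2\varphi(x_i).
$$

We abbreviate $L_x=L(J_x)$ and $\rho_x=\rho(J_x)$. With $u=w/s$, the two rates of the paper are

$$
L(P)=L_u,\qquad \rho(P)=\rho_u .
$$

For a $K$-Poissonian prior we also write $y=z/\sigma$ and $\delta=\|u-y\|$. Note that $\mathbb E[1/J_u]=1/s$ and $\mathbb E[1/J_y]=1/\sigma$.

**Lemma 2.3.** For $0<\varepsilon<1$ let $\lambda_\varepsilon=\varepsilon^{-1}\log(1/\varepsilon)$.

(i) If $\varepsilon=\rho(J)$, then $\mathbb P(J>\varepsilon)\le2\varepsilon^2$ and $\mathbb E[e^{2\lambda_\varepsilon J};J\le\varepsilon]\le2$. In particular $L(J)\le3\rho(J)$.

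(ii) Suppose that $M\ge1$ and that some event $E$ satisfies $\mathbb P(E^c)\le M\varepsilon^2$ and $\mathbb E[e^{\lambda_\varepsilon J/M};E]\le M$. Then $\rho(J)\le4M^2\varepsilon$.

(iii) If $\mathbb E[1/J]=1/\kappa$, then $L(J)\ge(\kappa\wedge2)/4$. If in addition $\kappa$ is below an absolute constant, then $\rho(J)\ge\frac14\kappa\log(1/\kappa)$.

*Proof.* Part (i) is immediate from the definition.

For (ii) we may assume $r=4M^2\varepsilon<1$. By convexity,

$$
r^{-2\min\{1,J/r\}}\le e^{\lambda_\varepsilon J/(2M^2)}\le1+\frac{e^{\lambda_\varepsilon J/M}}{2M}.
$$

Using this on $E$ and the bound $r^{-2}$ on $E^c$ gives $F_J(r)\le\frac32+\frac1{16}<2$.

For (iii), Markov's inequality gives $\mathbb P(J\ge\kappa/2)\ge1/2$, which proves the first claim. For small $\kappa$ and $r=\frac14\kappa\log(1/\kappa)$ it also gives $F_J(r)\ge\frac12e^{\kappa\lambda_r}$. The right side tends to $e^4/2>2$ as $\kappa\to0$. ∎

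## 3. Poisson approximation results

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process.

**Proposition 3.1.** Every ${\rm DPG}(g,H)$ is $1$-Poissonian. One may take $z_i=v_ie^{-m_1\Gamma_i}$, with $\Gamma$ independent of $v$, and then $\sigma^2=m_2/(2m_1)$.

**Proposition 3.2.** Every ${\rm NRMI}(\Pi,H)$ is $208$-Poissonian. One may take $z_i=x_i/(m+x_i)$, where $m>0$ solves $\int\frac{x}{m+x}\,\Pi(dx)=1$.

**Proposition 3.3.** For $a\ge1$, ${\rm PDP}(a,b,H)$ is $K$-Poissonian with $K=5/\sqrt{b(1-b)}$. One may take $(az_i)$ to have intensity $a\Pi_b$, where $\Pi_b(dx)=x^{-1-b}e^{-x}dx/\Gamma(1-b)$.

Passing to the Poisson sequence changes neither rate.

**Proposition 3.4.** If $P$ is $K$-Poissonian, then

$$
\delta\le2K(s\wedge\sigma)\le8K(L_u\wedge L_y). \tag{3.1}
$$

Moreover $L_u\asymp L_y$ and $\rho_u\asymp\rho_y$, with constants depending only on $K$.

The last proposition solves the coupling problem for Poisson weights.

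**Proposition 3.5.** Let $\nu$ be a measure on $(0,\infty)$ with $\int x\,\nu(dx)<\infty$ and $\int x^2\nu(dx)=1$, and let $J$ have law $x^2\nu(dx)$. Let $Y$ be the centered subordinator on $[0,1]$ with Lévy measure $\nu$, and put $Y^o(t)=Y(t)-tY(1)$. Then, with absolute constants,

$$
c\,\rho(J)\le\mathcal W(Y^o,B^o)\le C\rho(J).
$$

## 4. Main results

By Section 3, the following theorems apply with an absolute value of $K$ to all ${\rm DPG}(g,H)$ and all ${\rm NRMI}(\Pi,H)$. They apply to ${\rm PDP}(a,b,H)$, $a\ge1$, with $K$ depending only on $b$.

### 4.1. Exact rates

**Theorem 4.1 (Central limit theorem).** Let $P$ be $K$-Poissonian, and let $A_1,\dots,A_n$ be measurable sets with $0<H(A_j)<1$. Put $\mathbf D=(D(A_1),\dots,D(A_n))$, and let $\mathbf Z$ be centered Gaussian with the same covariance. Then

$$
\sup_{\mathcal K\ {\rm convex}}|\mathbb P(\mathbf D\in\mathcal K)-\mathbb P(\mathbf Z\in\mathcal K)|\le C\,L(P). \tag{4.1}
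$$

If $H(A_1)\ne1/2$, then already

$$
d_{A_1}\ge c\,L(P). \tag{4.2}
$$

The constants depend only on $K$, $H$ and the sets.

**Theorem 4.2 (Functional central limit theorem).** Let $P$ be $K$-Poissonian on $\mathbb X=\mathbb R$. Then

$$
c\,\rho(P)\le\mathcal W(P)\le C\rho(P),
$$

where $c,C>0$ depend only on $K$.

By Lemma 2.3(iii), none of these priors admits a coupling of order smaller than $s\log(1/s)$.

### 4.2. Necessary and sufficient conditions and examples

**Theorem 4.3.** Let $(P_a)$ be $K$-Poissonian priors with a common $K$ and a common base measure $H$. As $a\to\infty$, the following are equivalent.

(a) $L(P_a)\to0$.

(b) $D_a(A)$ converges in law to $N(0,1)$ for one set $A$ with $0<H(A)<1$.

(c) $Q_a$ converges weakly to $B_H^o$ in $\ell^\infty(\mathcal C)$ for every countable Vapnik–Chervonenkis class $\mathcal C$ of measurable sets.

If $\mathbb X=\mathbb R^d$, they are also equivalent to the following.

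(d) The process $t\mapsto Q_a((-\infty,t])$ converges weakly to $t\mapsto B^o_H((-\infty,t])$ in the uniform norm on $\mathbb R^d$.

Statement (d) implies convergence in the Skorohod topology. For iid proportions, all the conditions can be read from the law of $v_1$.

**Corollary 4.4.** Let $P\sim{\rm DPG}(g,H)$ and $\sigma^2=m_2/(2m_1)$. Define $V$ by $\mathbb E\varphi(V)=\mathbb E[v_1^2\varphi(v_1/\sigma)]/m_2$. Then, with absolute constants,

$$
L(P)\asymp L(V)=\frac{\mathbb E[v_1^2\min\{1,v_1/\sigma\}]}{m_2},\qquad\rho(P)\asymp\rho(V),
$$

and $\rho(V)$ is the root of (1.2). For a family $g_a$, the statements of Theorem 4.3 hold if and only if

$$
\frac1{m_2}\,\mathbb E\big[v_1^2;\ v_1>\eta\sqrt{m_2/m_1}\big]\to0\quad\text{for every }\eta>0. \tag{4.3}
$$

*Proof.* For the sequence in Proposition 3.1,

$$
\mathbb E\varphi(J_y)=\int_0^\infty2e^{-2t}\,\mathbb E\varphi(e^{-t}V)\,dt .
$$

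Hence $\frac34\mathbb E\varphi(V/2)\le\mathbb E\varphi(J_y)\le\mathbb E\varphi(V)$ for nondecreasing $\varphi\ge0$. This gives $L_y\asymp L(V)$ and $\rho_y\le\rho(V)$.

With $\varepsilon=\rho_y$ it also gives $F_{V/2}(\varepsilon)\le8/3$. Lemma 2.3(ii), with $E=\{V\le2\varepsilon\}$ and $M=3$, yields $\rho(V)\le36\rho_y$. Now apply Proposition 3.4. Finally, $L(V)\to0$ means that $V\to0$ in probability, which is (4.3). ∎

**Remark 4.5.** The single case $k=1$, $p=3$ of (1.1) says that $\mathbb EV\to0$. Thus it alone implies both conclusions of Hu and Zhang's Theorem 4.4.

**Corollary 4.6.** Let $P$ be a Dirichlet, Pitman–Yor, normalized inverse Gaussian, normalized generalized gamma or generalized Dirichlet process, with all parameters except $a$ fixed, and put $N=a$. Alternatively, let $P\sim{\rm DPG}({\rm Beta}(\alpha,\beta),H)$ with arbitrary $\alpha,\beta>0$, and put $N=1+\beta/(1+\alpha)$. As $N\to\infty$,

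$$
d_A\asymp N^{-1/2}\quad\text{if }H(A)\notin\{0,\tfrac12,1\},\qquad\qquad \mathcal W(P)\asymp N^{-1/2}\log N\quad\text{if }\mathbb X=\mathbb R .
$$

*Proof.* We first show that, for some constant $M\ge1$,

$$
\sigma^2\asymp1/N,\qquad\mathbb Ee^{J_y/(M\sigma)}\le M. \tag{4.4}
$$

For ${\rm NRMI}(a\Pi_0,H)$, dominated convergence gives $m\sim a\int x\,d\Pi_0$ and $\sigma^2\sim am^{-2}\int x^2d\Pi_0$. Therefore

$$
\mathbb E\varphi(J_y)\le C\int x^2\varphi(C\sigma x)\,\Pi_0(dx)
$$

for nondecreasing $\varphi\ge0$. The same holds for the Pitman–Yor process, with $\Pi_0=\Pi_b$ and $\sigma^2=(1-b)/a$. All these measures have exponential tails, so (4.4) follows.

For beta proportions, $\sigma^2=1/(2N)$ and $\sigma V\sim{\rm Beta}(\alpha+2,\beta)$. Thus $\mathbb EJ_y^k\le\mathbb EV^k\le k!\,(4\sigma)^k$, and (4.4) holds with $M=8$.

By (4.4), $L_y\le M^2\sigma$. For small $\sigma$ and $\varepsilon=\sigma\log(1/\sigma)$ we have $\lambda_\varepsilon\le1/\sigma$, so Lemma 2.3(ii) gives $\rho_y\le4M^2\varepsilon$. Lemma 2.3(iii) gives the reverse bounds. Conclude by Proposition 3.4 and Theorems 4.1 and 4.2. ∎

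**Example 4.7.** Let $v_1=\min\{1/2,X/a\}$, where $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$ and $\alpha>2$. Then $m_1\asymp a^{-1}$, $m_2\asymp a^{-2}$ and $m_p\ge c_pa^{-\alpha}$. Hence (1.1) fails for $k=1$ and large $p$. On the other hand,

$$
\mathbb P(V>r)\asymp\min\{1,(r\sqrt a)^{2-\alpha}\},\qquad0<r\le1,
$$

so (4.3) holds. Integrating over $r$ shows that $L(P)$ has order $a^{1-\alpha/2}$, $a^{-1/2}\log a$ or $a^{-1/2}$, according as $\alpha<3$, $\alpha=3$ or $\alpha>3$.

For $\varepsilon=a^{1/\alpha-1/2}$ we have $\mathbb P(V>\varepsilon)\asymp\varepsilon^2$ and

$$
\mathbb E[e^{\lambda_\varepsilon V};V\le\varepsilon]\le e+\varepsilon^{-1}\mathbb P(V>1/\lambda_\varepsilon)\le C .
$$

Lemma 2.3(i) and (ii) give $\rho(V)\asymp\varepsilon$. Thus $\mathcal W(P)\asymp a^{1/\alpha-1/2}$ on the real line.

## 5. Concluding remarks

The restriction $H(A_1)\ne1/2$ in (4.2) excludes the case of vanishing skewness, in which convergence can be faster. Theorem 4.3 has no such restriction. We have determined the functional rate only on the real line, and for $d\ge2$ we have characterized convergence but not its speed. The proofs use the prior only through Definition 2.2, so they extend to any other species sampling prior for which that coupling can be built.

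## 6. Supplemental Appendix

We repeatedly use the Mecke formula. If $x$ is a Poisson process with intensity $\nu$, and $x^{(i)}$ is $x$ with the point $x_i$ removed, then for $f\ge0$

$$
\mathbb E\sum_if(x_i,x^{(i)})=\int\mathbb Ef(r,x)\,\nu(dr).
$$

The atoms $\theta_i$ are always taken independent of $(w,z)$.

### 6.1. Proof of Proposition 3.1

The pairs $(\Gamma_i,v_i)$ form a Poisson process, and hence so do the positive $z_i$. Since $\mathbb Ee^{-t\Gamma_i}=(1+t)^{-i}$, summing geometric series gives $\mathbb E\sum_iz_i=1$ and

$$
s^2=\frac{m_2}{2m_1-m_2},\qquad\sigma^2=\frac{m_2}{2m_1},\qquad
\mathbb E\sum_iw_iz_i=m_2\sum_{i\ge1}\frac{(1-m_1)^{i-1}}{(1+m_1)^i}=\sigma^2 .
$$

Therefore $\|w-z\|^2=s^2-\sigma^2=s^2\sigma^2$. ∎

### 6.2. Proof of Proposition 3.2

The integral defining $m$ decreases continuously from $\infty$ to $0$, so $m$ exists. Rescaling the $x_i$ does not change $w$, so we assume $m=1$.

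Put $T=\sum_ix_i$ and $T_0=\sum_iz_i\le T$. Then $T_0$ has mean $1$ and variance $\sigma^2\le1$. Also $T-T_0=\sum_ix_i^2/(1+x_i)$, and $1\wedge\frac{x_i^2}{1+x_i}\le4z_i^2$. Hence

$$
\mathbb E(1\wedge|T-1|)^2\le2\sigma^2+2\,\mathbb E[1\wedge(T-T_0)]\le10\sigma^2 .
$$

When $T+x\ge1/2$ we have $|1-T|/(T+x)\le2(1\wedge|T-1|)$. The Mecke formula therefore gives

$$
\mathbb E\Big[\sum_i(w_i-z_i)^2;\,T\ge\tfrac12\Big]
=\int\frac{x^2}{(1+x)^2}\,\mathbb E\Big[\frac{(1-T)^2}{(T+x)^2};\,T+x\ge\tfrac12\Big]\Pi(dx)\le40\sigma^4 .
$$

On $\{T<1/2\}$ we have $0\le z_i\le w_i$, so $\sum_i(w_i-z_i)^2\le1$. Since $\mathbb Ee^{-t(T_0-1)}\le e^{t^2\sigma^2/2}$ for $t\ge0$, this event has probability at most $e^{-1/(8\sigma^2)}\le128\sigma^4$. Thus $\|w-z\|\le13\sigma^2$.

It remains to show that $\sigma\le16s$. Both $\Pi((1,\infty))$ and $\int_{(0,1]}x\,d\Pi$ are at most $2$. Independence of the large and small points, with Markov's inequality, gives $\mathbb P(T\le4)\ge e^{-2}/2$. Consequently

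$$
s^2=\int\mathbb E\frac{x^2}{(T+x)^2}\,\Pi(dx)\ge\frac{\sigma^2}{16}\,\mathbb P(T\le4)\ge\frac{\sigma^2}{256}.\qquad∎
$$

### 6.3. Proof of Proposition 3.3

Following Ferguson and Klass (1972), define $x_i(t)$ by $\Pi_b((x_i(t),\infty))=\Gamma_i/t$. Then $x(t)$ is a Poisson process with intensity $t\Pi_b$.

Let $\tau/b\sim{\rm Gamma}(a/b,1)$ be independent of $\Gamma$, and put $T=\sum_ix_i(\tau)$. Proposition 21 of Pitman and Yor (1997) states that $w=x(\tau)/T$ is distributed as the ranked weights of ${\rm PDP}(a,b,H)$, and that $T\sim{\rm Gamma}(a,1)$ is independent of $w$.

Set $z=x(a)/a$. Then $\mathbb E\sum_iz_i=1$, $\sigma^2=(1-b)/a$ and $s^2=(1-b)/(a+1)$. Independence gives $\|w-x(\tau)/a\|=s/\sqrt a$.

The ratio of the tail of $\Pi_b$ to its density at $x$ is at most $x/b$. Therefore $0\le x_i'(t)\le x_i(t)/(bt)$, and $\|x'(t)\|\le b^{-1}\sqrt{(1-b)/t}$. By Minkowski's inequality,

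$$
\|x(t)-x(a)\|\le2b^{-1}\sqrt{1-b}\,|\sqrt t-\sqrt a| .
$$

Finally, $\mathbb E(\sqrt\tau-\sqrt a)^2\le{\rm Var}(\tau)/a=b$. For $a\ge1$ we obtain

$$
\|w-z\|\le\frac{\sqrt{1-b}}a\Big(1+\frac2{\sqrt b}\Big)\le\frac{5s\sigma}{\sqrt{b(1-b)}}.\qquad∎
$$

### 6.4. Proof of Proposition 3.4

The triangle inequality gives $\delta\le2\|w-z\|/(s\vee\sigma)$. Together with Lemma 2.3(iii) and $s\le1$, this proves (3.1). In particular $\delta\le24K(\rho_u\wedge\rho_y)$.

For each $i$, either $u_i\le2y_i$ or $u_i\le2|u_i-y_i|$. Since $\delta\le2$, it follows that

$$
L_u\le8L_y+4\delta^2\le CL_y .
$$

Let $\varepsilon=\rho_y$, and call $i$ *good* if $u_i\le2y_i\le2\varepsilon$. By Lemma 2.3(i),

$$
\mathbb E\sum_{i\text{ not good}}u_i^2\le4\delta^2+4\,\mathbb P(J_y>\varepsilon)\le C\varepsilon^2,\qquad
\mathbb E\sum_{i\text{ good}}u_i^2e^{\lambda_\varepsilon u_i}\le8 .
$$

Realize $J_u$ as the map $(\omega,i)\mapsto u_i(\omega)$ under the probability measure $u_i(\omega)^2\,\mathbb P(d\omega)$ on $\Omega\times\mathbb N$. Lemma 2.3(ii), with $E$ the set of good pairs, gives $\rho_u\le C\rho_y$. Both arguments are symmetric in $u$ and $y$. ∎

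### 6.5. Proof of Proposition 3.5

We use the following theorem.

> **Theorem (Sakhanenko 1984).** There is an absolute constant $c_0>0$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be iid and centered, and suppose that $\mu\,\mathbb E|\zeta_1|^3e^{\mu|\zeta_1|}\le\mathbb E\zeta_1^2$ for some $\mu>0$. Then they can be coupled with iid centered normal variables of the same variance so that the maximal absolute difference $\Delta$ of the partial sums satisfies
> $$\mathbb P(\Delta\ge x)\le\Big(1+\mu\sqrt{n\mathbb E\zeta_1^2}\Big)e^{-c_0\mu x},\qquad x>0.$$

For a truncation level $r$, write $Y=Y_1+Y_2$, where $Y_1$ is the compensated sum of the jumps of size at most $r$. Doob's inequality and the exponential formula give

$$
\|Y_2\|_*^2\le4\,\mathbb P(J>r),\qquad\mathbb Ee^{\mu Y_1(t)}=e^{t\psi(\mu)},\qquad\psi(\mu)=\int_{(0,r]}(e^{\mu x}-1-\mu x)\,\nu(dx). \tag{6.1}
$$

Let $B$ denote standard Brownian motion.

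**Step 1: the upper bound.** Since $\mathcal W(Y^o,B^o)\le2\mathcal W(Y,B)\le8$, we may assume $\varepsilon:=\rho(J)\le1/2$. Take $r=\varepsilon$ and $\lambda=\lambda_\varepsilon$. By Lemma 2.3(i),

$$
\|Y_2\|_*\le3\varepsilon,\qquad\psi''(\lambda)\le2,\qquad\psi''(-\lambda)\le1,\qquad\beta^2:=\psi''(0)\ge1-2\varepsilon^2\ge\tfrac12 .
$$

Put $\mu=\lambda/16$ and $\zeta=Y_1(1/n)$. We have $\mu|x|e^{\mu|x|}\le e^{\lambda|x|}/8$, and differentiating (6.1) shows that $n\,\mathbb E\zeta^2e^{\pm\lambda\zeta}\to\psi''(\pm\lambda)$. Hence

$$
\limsup_{n\to\infty}\,n\mu\,\mathbb E|\zeta|^3e^{\mu|\zeta|}\le\tfrac38<\beta^2=n\,\mathbb E\zeta^2 .
$$

For large $n$, Sakhanenko's theorem therefore couples $Y_1$ and $\beta B$ on the grid $\{k/n\}$ with

$$
(\mathbb E\Delta^2)^{1/2}\le C\mu^{-1}\log(2+\mu)\le C\varepsilon .
$$

Extend both processes to $[0,1]$ using their conditional laws given the grid values. As $n\to\infty$, the largest oscillation of $B$ on a grid interval tends to $0$ in $L^2$. That of $Y_1$ has pathwise upper limit at most $\varepsilon$, because the paths are càdlàg with jumps at most $\varepsilon$. It is dominated by $2\sup|Y_1|\in L^2$.

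Thus $\mathcal W(Y_1,\beta B)\le C\varepsilon$. Adding $\|Y_2\|_*$ and $\|(1-\beta)B\|_*\le4\varepsilon^2$ proves the upper bound.

**Step 2: a good coupling limits the large jumps.** Now take any $\varepsilon>\mathcal W(Y^o,B^o)$. We show that $\rho(J)\le C\varepsilon$, and may assume $\varepsilon\le1/e$.

Choose a coupling with $\|Y^o-B^o\|_*\le\varepsilon$. It also carries $Y$, which is determined by the jumps of $Y^o$. Since $B^o$ is continuous, the largest jump $y^*$ satisfies $\mathbb E(y^*)^2\le4\varepsilon^2$. Hence $\mathbb P(y^*\le4\varepsilon)\ge3/4$.

Restricting to the event that exactly one jump exceeds $4\varepsilon$ and using the Mecke formula, we get $\mathbb E(y^*)^2\ge\mathbb P(J>4\varepsilon)\,\mathbb P(y^*\le4\varepsilon)$. Therefore

$$
\mathbb P(J>4\varepsilon)\le6\varepsilon^2. \tag{6.2}
$$

**Step 3: it also bounds an exponential moment of the small jumps.** Take $r=4\varepsilon$, $\ell=\log(1/\varepsilon)\ge1$, $\lambda=\ell/\varepsilon$ and $n=\lceil\ell/\varepsilon^2\rceil$. For a path $f$ put

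$$
\omega(f)=\max_{0\le k<n}\ \sup_{0\le t\le1/n}\big(f(k/n+t)-f(k/n)\big).
$$

This functional is subadditive, and $0\le\omega(f)\le2\sup|f|$. The reflection principle and a union bound give $\mathbb E\omega(B^o)\le C\sqrt{(\log n)/n}\le C\varepsilon$. Write

$$
Y_1(t)=B^o(t)+(Y^o-B^o)(t)-\big(Y_2(t)-tY_2(1)\big)+tY_1(1).
$$

The last term contributes at most $1/n\le\varepsilon^2$ to $\mathbb E\omega(Y_1)$. By (6.1) and (6.2), there is thus an absolute constant $C_1$ with $\mathbb E\omega(Y_1)\le C_1\varepsilon/2$.

Let $q=\mathbb P(\sup_{t\le1/n}Y_1(t)>C_1\varepsilon)$. Independence of the increments and Markov's inequality give $(1-q)^n\ge1/2$. So $q\le1/n\le\varepsilon^2$.

Put $C_2=C_1+4$. At a first passage above a level, $Y_1$ overshoots by at most $4\varepsilon$. The strong Markov property gives, by induction on $k$,

$$
\mathbb P\Big(\sup_{t\le1/n}Y_1(t)>kC_2\varepsilon\Big)\le q^k .
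$$

Consequently

$$
e^{\psi(\lambda/C_2)/n}=\mathbb Ee^{\lambda Y_1(1/n)/C_2}\le\sum_{k\ge0}\varepsilon^{-(k+1)}\varepsilon^{2k}\le\frac2\varepsilon\le e^{2\ell},
$$

so that $\psi(\lambda/C_2)\le2\ell n\le4\lambda^2$. By Jensen's inequality,

$$
e^x-1-x=\frac{x^2}2\int_0^12(1-t)e^{tx}dt\ge\frac{x^2}2e^{x/3}.
$$

It follows that $\mathbb E[e^{\lambda J/(3C_2)};J\le4\varepsilon]\le8C_2^2$. Together with (6.2), this verifies the hypotheses of Lemma 2.3(ii) with $M=8C_2^2$. Hence $\rho(J)\le C\varepsilon$. ∎

### 6.6. Proof of Theorem 4.1

Let $\nu$ be the intensity of $y$, so that $J_y$ has law $x^2\nu(dx)$. By Proposition 3.4 we may work with $L_y$ in place of $L(P)$, and $\delta\le CL_y$.

**Step 1: the conditional variance.** Put $S_x=\sum_ix_i^2$ and $\chi(r)=|r|\wedge r^2$. Note that $\chi(r+r')\le4r^2+2|r'|$.

Split $S_y-1$ into the centered sums over $y_i\le1$ and over $y_i>1$. The first has variance $\int_{(0,1]}x^4d\nu\le L_y$. The second has absolute first moment at most $2L_y$. Also $\mathbb E|S_u-S_y|\le2\delta$ by Cauchy–Schwarz. Hence

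$$
\mathbb E\chi(S_y-1)+\mathbb E\chi(S_u-1)\le CL_y. \tag{6.3}
$$

**Step 2: proof of (4.1).** We have $\mathbf D=\sum_iu_i\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are iid, bounded and centered. After restricting to the range of their covariance and changing coordinates, we may assume that this covariance is the identity on some $\mathbb R^k$.

Bentkus (2005) proved that a sum of independent centered vectors $X_i\in\mathbb R^k$ with total covariance $I$ is within $Ck^{1/4}\sum_i\mathbb E|X_i|^3$ of the standard Gaussian law, uniformly over convex sets. The bound passes to our uniformly convergent series, because boundaries of convex sets are Gaussian null sets.

Fix a convex set $\mathcal K$ and let $h(r)=\mathbb P(\sqrt r\,\mathbf Z\in\mathcal K)$. On $\{1/2\le S_u\le2\}$ we have $u_i\le\sqrt2$, and so

$$
|\mathbb P(\mathbf D\in\mathcal K\mid u)-h(S_u)|\le C\sum_iu_i^2(1\wedge u_i).
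$$

The complementary event has probability at most $4\mathbb E\chi(S_u-1)$.

Differentiating the Gaussian density shows that $h'$ and $h''$ are bounded on $[1/2,2]$, uniformly in $\mathcal K$. Since $0\le h\le1$,

$$
|h(r)-h(1)-h'(1)(r-1)|\le C\chi(r-1),\qquad r\ge0 .
$$

Substitute $r=S_u$ and use $\mathbb ES_u=1$ and (6.3). This proves (4.1).

**Step 3: a second order comparison.** Fix $A$ with $0<H(A)<1$. Let $\xi_j$ be the standardized version of $1_A(\theta_j)$, with characteristic function $\phi$ and third moment $\gamma$. Note that $\gamma=0$ only when $H(A)=1/2$. For $t\in[1/2,1]$ put

$$
G_t(x)=\prod_j\phi(tx_j)=\mathbb E_\xi\exp\Big(\mathrm it\sum_jx_j\xi_j\Big).
$$

Then $\mathbb Ee^{\mathrm itD(A)}=\mathbb EG_t(u)$ and

$$
|\mathbb EG_t(u)-\mathbb EG_t(y)|\le\delta. \tag{6.4}
$$

This error may be as large as $L_y$, so we sharpen it. Taylor expansion of the exponential gives

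$$
\Big|G_t(u)-G_t(y)-\sum_j(u_j-y_j)\,t\phi'(ty_j)G_t(y^{(j)})\Big|\le\tfrac12\sum_j(u_j-y_j)^2 .
$$

Since $\|u\|=\|y\|=1$, we have $\mathbb E\sum_j(u_j-y_j)y_j=-\delta^2/2$. Therefore, by Cauchy–Schwarz,

$$
|\mathbb EG_t(u)-\mathbb EG_t(y)|\le\delta^2+\delta\Big(\mathbb E\sum_j\big|t\phi'(ty_j)G_t(y^{(j)})+t^2e^{-t^2/2}y_j\big|^2\Big)^{1/2}.
$$

For $r\ge0$ we have $|\phi'(r)+r|\le Cr(1\wedge r)$. By the Mecke formula, the last expectation is at most

$$
CL_y+2\,\mathbb E|G_t(y)-e^{-t^2/2}|^2 .
$$

Comparing the products factor by factor gives

$$
|G_t(y)-e^{-t^2S_y/2}|\le\min\Big\{2,\ C\sum_jy_j^2(1\wedge y_j)\Big\}.
$$

Also $|e^{-t^2S_y/2}-e^{-t^2/2}|^2\le\chi(S_y-1)$. By (6.3), $\mathbb E|G_t(y)-e^{-t^2/2}|^2\le CL_y$. We conclude that

$$
|\mathbb EG_t(u)-\mathbb EG_t(y)|\le CL_y^{3/2}. \tag{6.5}
$$

**Step 4: the Poisson characteristic function.** The exponential formula gives

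$$
\mathbb EG_t(y)=e^{-t^2/2+\Lambda(t)},\qquad\Lambda(t)=\int\big(\phi(tx)-1+t^2x^2/2\big)\,\nu(dx).
$$

Put $R=\mathbb E(1\wedge J_y)^2\ge L_y^2$. Uniformly in $t\in[1/2,1]$,

$$
|\Lambda(t)|\le CL_y,\qquad{\rm Re}\,\Lambda(t)\ge cR,\qquad|{\rm Im}\,\Lambda(t)+\gamma t^3L_y/6|\le CR. \tag{6.6}
$$

The first bound is Taylor's formula. The second follows from $\cos r-1+r^2/2\ge cr^2(1\wedge r^2)$, since $|\xi_1|$ is bounded away from zero. For the third, use $|\mathbb E\sin(r\xi_1)+\gamma r^3/6|\le Cr^5$ on $\{x\le1\}$ and $|\sin|\le1$ on $\{x>1\}$.

**Step 5: small $L_y$.** Suppose $\gamma\ne0$. Fix a smooth probability density $p$ supported in $(1/2,1)$, and set

$$
f(x)=\int p(t)e^{t^2/2+\mathrm itx}dt .
$$

This is a Schwartz function. For a standard normal $Z$, (6.5) and (6.6) give

$$
\mathbb Ef(D(A))-\mathbb Ef(Z)=\int p(t)\Lambda(t)\,dt+O(L_y^{3/2}).
$$

The integral has modulus at least $\max\{cR,\ |\gamma|L_y/48-CR\}\ge c'L_y$. The left side has modulus at most $d_A\int|f'|$. Hence $d_A\ge cL_y$ whenever $L_y$ is below a suitable constant.

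**Step 6: the remaining range.** We show that, for any $\gamma$ and any $\eta>0$,

$$
L_y\ge\eta\quad\Longrightarrow\quad d_A\ge c(\eta,K,H(A))>0. \tag{6.7}
$$

By (6.6), $|\mathbb EG_1(y)|\ge e^{-1/2}(1+c\eta^2)$. Since $\delta\le2Ks$, (6.4) provides $s_0=s_0(\eta,K,H(A))>0$ such that, for $s\le s_0$,

$$
c\eta^2\le|\mathbb Ee^{\mathrm iD(A)}-e^{-1/2}|\le\int_{\mathbb R}(d_A\wedge x^{-2})\,dx=4\sqrt{d_A}.
$$

The middle inequality uses integration by parts and Chebyshev's inequality. For $s>s_0$ we have $|D(A)|\le\|\xi_1\|_\infty/s_0$, and so $d_A\ge\mathbb P(Z>\|\xi_1\|_\infty/s_0)$.

This proves (6.7). Since $L_y\le1$, Steps 5 and 6 give (4.2). ∎

### 6.7. Proof of Theorem 4.2

The distribution function of $H$ is continuous, so the quantile transform reduces the problem to $H$ uniform on $[0,1]$. For a summable sequence $x$ put

$$
X_x(t)=\sum_ix_i\big(1\{\theta_i\le t\}-t\big).
$$

Then $\mathcal W(P)=\mathcal W(X_u,B^o)$, and $X_y$ is the process $Y^o$ of Proposition 3.5 with $J=J_y$.

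Condition on $(u,y)$ and symmetrize with independent signs $\epsilon_i$. Given also the atoms, $t\mapsto\sum_i\epsilon_i(u_i-y_i)1\{\theta_i\le t\}$ is a martingale. Doob's inequality gives $\|X_u-X_y\|_*\le4\delta$. Hence

$$
|\mathcal W(P)-\mathcal W(X_y,B^o)|\le4\delta\le8Ks. \tag{6.8}
$$

Since $\delta\le24K\rho_u$, Propositions 3.4 and 3.5 give $\mathcal W(P)\le C\rho(P)$.

For the converse, the largest jump of $X_u$ is $\max_iw_i/s\ge\sum_iw_i^2/s$, whose expectation is at least $s$. As $B^o$ is continuous, $\mathcal W(P)\ge s/2$. By (6.8),

$$
\mathcal W(X_y,B^o)\le(1+16K)\,\mathcal W(P).
$$

The same two propositions now give $\rho(P)\le C\,\mathcal W(P)$. ∎

### 6.8. Proof of Theorem 4.3

Each of (c) and (d) implies (b). For (d), note that a nonatomic $H$ gives some orthant a mass in $(0,1)$. If (b) holds, then $d_A\to0$ by Pólya's theorem, and (a) follows from (6.7) and Proposition 3.4.

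Assume (a). The finite dimensional distributions converge by (4.1). By (6.3), $S_u\to1$ in probability. Also $\max_iu_i\to0$ in probability, because $\mathbb P(\max_iu_i>\eta)\le\eta^{-3}L_u$ for $0<\eta\le1$.

It remains to prove asymptotic equicontinuity. Let $\mathcal G$ be a countable class of functions bounded by $1$, with $L^2(\mu)$ covering numbers that are polynomial uniformly over probability measures $\mu$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner 1996, Sections 2.2 and 2.3) give, for every deterministic summable $x\ne0$,

$$
\mathbb E\sup_{f\in\mathcal G}\Big|\sum_ix_i\big(f(\theta_i)-Hf\big)\Big|
\le C\sqrt{S_x}\,\Big(\mathbb E\sup_{f\in\mathcal G}\frac{\sum_ix_i^2f(\theta_i)^2}{S_x}\Big)^{1/4}. \tag{6.9}
$$

Here we used $\int_0^r\sqrt{\log(e/t)}\,dt\le C\sqrt r$ for $r\le1$, followed by Jensen's inequality.

Let $\mathcal G_\eta=\{1_A-1_{A'}:A,A'\in\mathcal C,\ H(A\triangle A')<\eta\}$. Since $\mathcal C$ is a Vapnik–Chervonenkis class, both $\mathcal G_\eta$ and the class of its squares satisfy the covering condition, uniformly in $\eta$ (ibid., Section 2.6).

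Condition on $u$ and apply (6.9) to the squares with $x_i=u_i^2$, bounding the last factor by $1$. This gives

$$
\mathbb E\Big[\sup_{f\in\mathcal G_\eta}\frac{\sum_iu_i^2f(\theta_i)^2}{S_u}\,\Big|\,u\Big]\le\eta+C\,\frac{\max_iu_i}{\sqrt{S_u}} .
$$

A second application, to $\mathcal G_\eta$ with $x=u$, yields

$$
\mathbb E\Big[\sup_{H(A\triangle A')<\eta}|Q_a(A)-Q_a(A')|\,\Big|\,u\Big]\le C\sqrt{S_u}\,\Big(\eta+\frac{\max_iu_i}{\sqrt{S_u}}\Big)^{1/4}.
$$

The right side tends to $C\eta^{1/4}$ in probability, so the conditional Markov inequality proves asymptotic equicontinuity. Since $\mathcal C$ is totally bounded in $L^1(H)$, (c) follows (ibid., Theorems 1.5.4 and 1.5.7).

The orthants of $\mathbb R^d$ form a Vapnik–Chervonenkis class. By continuity from above, the supremum in the last display is unchanged when it is restricted to orthants with rational corners. The same argument therefore proves (d). ∎
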